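\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Optimal Learning for Hierarchical Inference\\ Between Stochastic and Adversarial Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Hierarchical Inference (HI), a device uses the confidence of a small local model to decide whether to offload a sample to a larger remote model. When accuracy is non-decreasing in confidence, Chattopadhyay, Sutar, Champati, and Moharir obtained $O(\log T)$ regret, with a coefficient that is a sum over as many as $K$ confidence levels. We determine how much of this sum is necessary. We let an adaptive adversary draw each arrival from one of $M$ unknown distributions, so that stochastic and adversarial arrivals are the two extreme cases. A single anytime threshold policy attains the exact optimal coefficient of $\log T$ for every such family, with known or unknown offloading costs. The matching lower bound excludes only an exact tie between an error probability and the mean cost. For stochastic arrivals, the sum collapses to one term. We also remove the linear dependence on $K$ at finite horizons: for gap $\Delta$, the regret is $\min\{M/\Delta,\sqrt T\}$ up to logarithmic factors, and this rate is minimax optimal.
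\end{abstract}

\begin{IEEEkeywords}
Hierarchical Inference, Online Learning, One-Sided Feedback, Asymptotic Optimality
\end{IEEEkeywords}

\section{Introduction}

A Hierarchical Inference (HI) system runs a compact Local-ML model on every sample and pays to consult an accurate Remote-ML model on some of them. The decision rests on the confidence of the Local-ML model. The system learns what a confidence value is worth, and what offloading costs, only by offloading.

Chattopadhyay et al.~\cite{source} modeled local accuracy as an unknown non-decreasing function on $K$ confidence levels. Let $H$ be the set of levels at which accepting is optimal, and let $\Delta_i$ be the excess cost of offloading at level $i$. For any parameter $\alpha>1/2$, their main theorem bounds the regret of their policies HI-LCB and HI-LCB-lite under adversarial arrivals by
\begin{equation}\label{eq:old}
\sum_{i\in H}\frac{16\alpha}{\Delta_i}\log T+O(1).
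\end{equation}
The factor $16\alpha$ becomes $4\alpha$ if the cost is known. Their bound for stochastic arrivals has the same leading term when all levels are equally likely, and their $\Omega(\log T)$ lower bound concerns a single level.

Monotonicity plays no part in \eqref{eq:old}, which also holds for a policy that treats the levels separately. Moreover, a 16-bit confidence score can contribute tens of thousands of terms to the sum. We therefore ask: \textit{What is the smallest regret that monotonicity permits, and can one policy achieve it without knowing how the arrivals are generated?}

\subsection{Our Contributions}

\subsubsection*{Modeling Contribution}
We let an adversary choose the distribution of each arrival from an unknown finite family $\W$ of \emph{regimes}. A regime may describe a user, a camera, or a lighting condition. The adversary may react to the past and may switch in every slot. Both arrival models of \cite{source} are special cases.

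\subsubsection*{Algorithmic and Analytical Contributions}
We propose the threshold policy HI-Pool and its safeguarded version HI-Pool-safe. Neither knows $T$, $\W$, or the current regime.
\begin{itemize}
\item[--] Both have regret at most $(C(\W)+o(1))\log T$ for an explicit $C(\W)$. Barring an exact tie, no consistent policy has a smaller coefficient, even if it knows $\W$.
\item[--] For adversarial arrivals, the optimal coefficient is less than one eighth of that in \eqref{eq:old}, or one quarter for a known cost. For stochastic arrivals, it consists of a single term.
\item[--] For $M=|\W|$ and gaps at least $\Delta$, the regret of HI-Pool-safe is $\min\{M/\Delta,\sqrt T\}$ at every horizon, up to factors logarithmic in $K$ and $T$. This rate is minimax optimal. For a calibrated model with uniform arrivals, the regret is $O(T^{1/3}\log^{2/3}(KT))$.
\end{itemize}

\subsection{Related Work}

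The first online HI policies used exponential weights and had regret of order $T^{2/3}$ \cite{hilf,hedge}. The logarithmic bounds of \cite{source} are our starting point.

The closest later work is by Saketos et al.~\cite{defer}, who study deferral to a queue of experts with i.i.d.\ arrivals, known costs, and no monotonicity. Without congestion, their policy KL-PBD attains the coefficient $\sum_i\Delta_i/\kl(p_i,\gamma)$, in the notation of Section~\ref{sec:setting}, where the sum runs over the levels of $H$ that occur. They prove that this is optimal in their model, and that the minimax rate there is $\sqrt{KT}$ up to logarithms. Related per-category results appear in \cite{achab}. Their coefficient reappears here in one special case, namely fully adversarial arrivals with a known cost, and we claim no novelty for that formula. For i.i.d.\ arrivals, we show that monotonicity reduces the sum to one term and $\sqrt{KT}$ to $\sqrt{T\log(KT)}$.

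The feedback in HI is that of apple tasting \cite{apple}. The policy EXP4.AT of Raman et al.~\cite{raman} has regret $O(\sqrt{T\log K})$ against $K$ experts in that model, and our safeguard adapts it.

Exact logarithmic coefficients go back to \cite{lai,graves}. They are attained for structured bandits in \cite{ossb} and for linear bandits with i.i.d.\ contexts in \cite{hao}. These results concern stationary environments, whereas our adversary controls the order in which information becomes available. Adversaries restricted to a family of distributions were studied under full feedback in \cite{rst,bnr}, and the goal of adapting to an unknown family comes from \cite{bnr}. Margin conditions for one-armed bandits with a covariate appear in \cite{gz}.

Several of our tools are borrowed. The divergence for bounded costs is due to Honda and Takemura \cite{ht}. Our two-sample statistic has the likelihood-ratio form used in best-arm identification \cite{gk}, and we bound its exponential moment by a universal-portfolio argument \cite{cover}. Exploration with exponentially decaying probabilities is inspired by \cite{med}.

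\section{Setting}\label{sec:setting}

\subsection{Inference Task}
We use the model of \cite{source}. The confidence takes values $\phi_1<\dots<\phi_K$, which we identify with the \emph{levels} $1,\dots,K$. The sample in slot $t$ has level $i_t$. Let $\eta_t\in\{0,1\}$ indicate that the local inference differs from the remote one. Given $i_t=i$ and the past, $\eta_t$ has mean $p_i=1-f(\phi_i)$. The accuracy $f$ is unknown and non-decreasing, so $p_1\ge\dots\ge p_K$.

\subsection{Algorithmic Challenge and Cost Model}
After seeing $i_t$, the policy accepts or offloads. Accepting costs $\eta_t$ and reveals nothing. Offloading costs $\Gamma_t$ and reveals $(\eta_t,\Gamma_t)$. The cost $\Gamma_t$ has law $\nu$ on $[0,1]$ and is independent of $(i_t,\eta_t)$ and of the past. Its mean is $\gamma\in(0,1)$; at either endpoint, one action is always optimal.

In the \emph{unknown-cost} model, $\nu$ is arbitrary and unknown. In the \emph{known-cost} model, $\Gamma_t=\gamma$ is given. An \emph{instance} is a pair $(p,\nu)$. We write
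\[
H=\{i:p_i<\gamma\}=\{h,\dots,K\},\qquad L=\{1,\dots,h-1\},\qquad \Delta_i=|\gamma-p_i|.
\]
The best static policy $\pi^*$ accepts exactly on $H$. Note that $\Delta_h\le\dots\le\Delta_K$.

\subsection{Arrival Processes}
Let $\W$ be a family of $M$ distributions on the levels. In slot $t$, an adversary picks $w^t\in\W$, and $i_t$ is drawn from $w^t$. The choice may be randomized and may depend on everything that happened before slot $t$. Because it may be randomized, our upper bounds also cover the convex hull of $\W$.

\emph{Stochastic arrivals} correspond to $\W=\{w\}$. \emph{Adversarial arrivals} correspond to the family $\W_A$ of all $K$ point masses.

\subsection{Performance Metrics}
Let $O_i(T)$ and $A_i(T)$ count the offloads and acceptances at level $i$ in $T$ slots. The worst-case expected excess cost of a policy $\pi$ over $\pi^*$ is
\begin{equation}\label{eq:regret}
R_\pi(T,\W)=\sup_{\text{adversaries}}\E\Big[\sum_{i\in H}\Delta_iO_i(T)+\sum_{i\in L}\Delta_iA_i(T)\Big].
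\end{equation}
Let $R^\circ_\pi\le R_\pi$ be the same supremum over schedules $w^1,\dots,w^T$ fixed in advance. The adversarial and stochastic regrets of \cite{source} are $R^\circ_\pi(T,\W_A)$ and $R^\circ_\pi(T,\{w\})$. We prove upper bounds for $R_\pi$ and lower bounds for $R^\circ_\pi$.

A policy is \emph{consistent for $\W$} if $R^\circ_\pi(T,\W)=o(T^a)$ for every $a>0$ and every instance of the cost model. Such a policy may know $\W$ and $T$. Logarithms are natural.

\section{Our Policies: HI-Pool and HI-Pool-safe}

Let $\kl$ denote the Bernoulli relative entropy. For $0<x<1$, define
\begin{equation}\label{eq:div}
d(p,x)=\kl(p,x)\one\{p<x\},\qquad
\kappa(\nu,x)=\max_{0\le b\le1}\int\log\Big(1-b+\frac{bu}{x}\Big)\nu(du).
\end{equation}
These measure the difficulty of raising an error probability to $x$ and of lowering a mean cost to $x$. We also set $\beta(t)=\log\big(4t\log^2(et)\big)$. A statistic written without a time argument is evaluated at the start of the current slot.

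\subsection{HI-Pool}
HI-Pool collects two kinds of evidence that a level belongs to $H$.

\subsubsection*{Pooled Evidence}
Put $Y_t=\Gamma_t-\eta_t$. For an interval $B$ of levels, let $O_B$ be the number of past offloads in $B$, and let $Y_B$ be the sum of their values $Y_t$. For $k=0,1,\dots$, set
\[
\lambda_k=2^{1-k},\qquad X_{B,k}=\lambda_kY_B-\lambda_k^2O_B/4,\qquad \psi_k=\log\big(K^2(k+1)(k+2)\big).
\]
The pooled evidence is $X_{B,k}-\psi_k$. It can be large even if no level has been seen twice.

\subsubsection*{Level Evidence}
The policy keeps one store of errors for each level and one common store of costs. An observation made in slot $t$ enters its store if that store holds fewer than $\bar n_t=\lceil\beta(t)^2\rceil$ items. Let $n_j$ and $m$ be the sizes of the store for level $j$ and of the cost store. By induction, $n_j\le m\le\bar n_t$.

Let $\hat p_{j,n}$ be the mean of the first $n$ stored errors of level $j$, and let $\hat\nu_m$ be the empirical law of the first $m$ stored costs. Define
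\begin{align*}
\widehat G_j(n,m)&=\inf_{0<x<1}\big\{n\,d(\hat p_{j,n},x)+m\,\kappa(\hat\nu_m,x)\big\},\\
U_j&=\widehat G_j(n_j,m)-3\log\big((n_j+1)(m+1)\big)-\log K,
\end{align*}
with $U_j=-\infty$ if $n_j=0$. In the known-cost model, use $\widehat G_j(n,m)=n\,d(\hat p_{j,n},\gamma)$.

\subsubsection*{Decision Rule}
Evidence for a level also counts for every higher level. Accordingly, let
\[
Z_i=\max\Big\{\max_{j\le i}U_j,\ \max_{B\subseteq[1,i],\,k\ge0}(X_{B,k}-\psi_k)\Big\}.
\]
A sample of level $i$ is offloaded with probability
\begin{equation}\label{eq:rule}
q_t(i)=\begin{cases}
1& Z_i<\beta(N+1)\quad(\text{level $i$ is \emph{forced}}),\\
e^{-\sqrt{S_i}}&\beta(N+1)\le Z_i<\beta(t)\quad(\text{level $i$ is \emph{on trial}}),\\
0& Z_i\ge\beta(t)\quad(\text{level $i$ is \emph{certified}}).
\end{cases}
\end{equation}
A \emph{trial slot} is one in which the arriving level is on trial. In \eqref{eq:rule}, $N\le t-1$ counts the past trial slots, $P_j$ counts the offloads of level $j$ in those slots, and $S_i=\sum_{j\le i}P_j$.

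\begin{algorithm}[t]
\caption{HI-Pool}
\begin{algorithmic}[1]
\State Start with empty stores and all counters equal to zero.
\For{$t=1,2,\dots$}
\State Observe $i_t$ and offload with probability $q_t(i_t)$ from \eqref{eq:rule}.
\State If this is a trial slot, increment $N$, and also $P_{i_t}$ if the sample was offloaded.
\State If the sample was offloaded, update the sums and stores with $(\eta_t,\Gamma_t)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}
Both $Z_i$ and $S_i$ are non-decreasing in $i$, so $q_t(i)$ is non-increasing. Comparing $q_t(\cdot)$ with one uniform random number thus fixes a threshold before the sample arrives.
\end{remark}

\begin{remark}
Trials deal with changes of regime. If a new regime starts late, offloading all its uncertified levels would spend order $\log T$ samples on each of them. Rule \eqref{eq:rule} directs almost all of this exploration to the lowest one. The bar $\beta(N+1)$ rises with every trial, so a level that is on trial by mistake cannot stay there.
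\end{remark}

\begin{remark}[Complexity]
Indices $k$ with $2^{k-1}\ge t$ have $X_{B,k}\le1<\beta(1)$ and do not affect \eqref{eq:rule}. For each other $k$, the maximum over $B$ is a maximum-subarray query in a segment tree. A slot therefore takes $O(\log K\log t)$ operations. In addition, a whole run needs $O(\log T)$ tree constructions and $O(K\log^2T)$ updates of the $U_j$. The policy stores $O(K\log T+\log^2T)$ numbers.
\end{remark}

\subsection{HI-Pool-safe}
HI-Pool-safe runs a copy of HI-Pool and monitors the excess cost of its offloads. Put $b_t=\sqrt{2t\log(2Kt)}$. Slot $t$ goes to the copy if the copy's sums satisfy $\max_kY_{[k,K]}\le2b_t$. Otherwise it is a \emph{backup slot}, and the copy is paused together with its clock.

Backup slots use exponential weights over thresholds $k\in\{1,\dots,K+1\}$, following \cite{raman}. In the $n$th backup slot, set
\[
\xi_n=\min\big\{1,\sqrt{\log(K+1)/n}\big\},\qquad \chi_n(k)\propto\exp\Big(-\xi_n\sum_{s<n}\hat y_s(k)\Big).
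\]
A sample of level $i$ is offloaded with probability $q=\max\{\xi_n,\sum_{k>i}\chi_n(k)\}$. If it is offloaded, then $\hat y_n(k)=Y_t\one\{k>i\}/q$. Otherwise $\hat y_n=0$. This is again a threshold rule.

\section{Analytical Results and Discussion}

For $i\in H$, let $d_i=\kl(p_i,\gamma)$. The information in $a$ errors of level $i$ and $s$ costs is
\[
G_i(a,s)=\inf_{0<x<1}\{a\,d(p_i,x)+s\,\kappa(\nu,x)\}
\]
in the unknown-cost model, and $G_i(a,s)=ad_i$ in the known-cost model.

\begin{definition}
The \emph{floor} of a regime $w$ with $w(H)>0$ is the lowest level of $H$ to which $w$ gives positive mass. A regime is \emph{pure} if $w(L)=0$, and \emph{mixed} otherwise. Let $F$ be the set of floors of the regimes in $\W$, and $F_0\subseteq F$ the set of floors of the pure regimes.
\end{definition}

Start from $s_{K+1}=0$. For $i=K,K-1,\dots,h$, define $a_i$ and $s_i=s_{i+1}+a_i$ by
\begin{equation}\label{eq:rec}
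G_i(a_i,s_{i+1}+a_i)=1\ \text{ if }i\in F_0,\qquad a_i=0\ \text{ otherwise}.
\end{equation}
By Lemma~\ref{lem:G}, the solution is unique, and $1/d_i\le a_i\le1/\Delta_i^2$ on $F_0$. Finally, set
\begin{equation}\label{eq:C}
C(\W)=\max_{h\le r\le K+1}\Big\{\sum_{i\ge r}\Delta_ia_i+\sum_{i\in F,\ i<r}\frac{\Delta_i}{d_i}\Big\}.
\end{equation}

\begin{theorem}[Asymptotic Regret]\label{thm:asym}
In either cost model, for every instance and every finite $\W$,
\[
\limsup_{T\to\infty}\frac{R_{\text{HI-Pool}}(T,\W)}{\log T}\le C(\W)\le\sum_{i\in F}\frac1{\Delta_i}.
\]
In particular:
\begin{enumerate}
\item[(a)] For adversarial arrivals, $C(\W_A)=\sum_{i\in H}\Delta_ia_i$, where $F_0=H$ in \eqref{eq:rec}.
\item[(b)] For stochastic arrivals with floor $i$, the coefficient is $\Delta_i/d_i$ if the regime is mixed and $\Delta_i/G_i(1,1)$ if it is pure.
\item[(c)] For a known cost, $C(\W)=\sum_{i\in F}\Delta_i/d_i\le\sum_{i\in F}1/(2\Delta_i)$.
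\end{enumerate}
\end{theorem}

Only floors contribute, so there is at most one term per regime. The coefficient depends on the regimes only through their supports.

Formula \eqref{eq:C} also describes the best adversary. It presents floors in decreasing order, so that no floor is certified by an earlier one. It starts with pure regimes, in which every cost observation causes regret. A mixed regime reveals the cost for free, and $r$ marks the point at which access to further floors is worth that disclosure.

Theorem~\ref{thm:asym} fixes the instance and lets $T$ grow. The next two theorems hold at every horizon. Define
\[
\Lambda=\tfrac98\big(\log T+2\log K+4\log\log(eT)+7\big).
\]

\begin{theorem}[Finite Horizons]\label{thm:finite}
In either cost model, for every instance, every $T$, and every $\W$ of size $M$, the regret $R=R_{\text{HI-Pool}}(T,\W)$ satisfies:
\begin{enumerate}
\item[(a)] $R\le2+\sum_{i\in H}\Lambda/\Delta_i$.
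\item[(b)] $R\le2+8M\Lambda\log(1+T)/\Delta_h$ if $H\ne\emptyset$.
\item[(c)] Let $\theta\ge0$ and $A>0$. If $w(\{i\in H:\Delta_i\le u\})\le Au^\theta$ for all $u>0$ and $w\in\W$, then
\[
R\le2+c_\theta\,(AT)^{\frac1{2+\theta}}(M\Lambda)^{\frac{1+\theta}{2+\theta}},
\]
where $c_\theta$ depends only on $\theta$.
\end{enumerate}
\end{theorem}

Part (a) has $9/8$ in place of the factor $16\alpha>8$ that multiplies $\log T$ in \eqref{eq:old}. Part (b) replaces the number of levels by the number of regimes. For part (c), consider a calibrated model with $f(\phi_i)=i/K$, even $K$, $\gamma=1/2$, and uniform arrivals. The bound of \cite{source} has order $K\log K\log T$, whereas (c), with $A=\theta=1$, gives $O(T^{1/3}\Lambda^{2/3})$.

\begin{theorem}[Safeguarded Regret]\label{thm:safe}
There is a universal constant $c$ such that, for every instance, $T$, and $\W$,
\[
R_{\text{HI-Pool-safe}}(T,\W)\le\min\Big\{6R_{\text{HI-Pool}}(T,\W)+c,\ \ 7\sqrt{2T\log(2KT)}+3\Big\}.
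\]
For each fixed instance, also $R_{\text{HI-Pool-safe}}(T,\W)\le R_{\text{HI-Pool}}(T,\W)+O(1)$.
\end{theorem}

\begin{theorem}[Lower Bounds on Regret]\label{thm:lb}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that $F=F_0$, or that no $p_i$ equals $\gamma$. In either cost model, every policy consistent for $\W$ satisfies
\[
\liminf_{T\to\infty}R^\circ_\pi(T,\W)/\log T\ge C(\W).
\]
\item[(b)] Let $M\le K$, $0<\Delta\le1/4$, and $T\ge16$. Let $\W$ consist of the point masses at levels $1,\dots,M$. For every policy, some instance with known cost $1/2$ and all $\Delta_i\ge\Delta$ has
\[
R^\circ_\pi(T,\W)\ge\tfrac1{90}\min\{M/\Delta,\sqrt T\}.
\]
\end{enumerate}
\end{theorem}

Adversarial arrivals have $F=F_0$, so the optimal coefficient for the main theorem of \cite{source} is determined at every instance. HI-Pool-safe attains the coefficient in (a) exactly and, at the same time, the rate in (b) up to logarithmic factors.

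\section{Proof Outlines}
Complete proofs appear in the appendix.

\subsection{Proof of Theorem~\ref{thm:asym}}
The levels in $L$ contribute at most $2$ to the regret. After $O(\epsilon\log T)$ offloads, a level in $H$ is no longer forced. After as many trial offloads, its offloading probability is smaller than that of every lower level by a factor $e^{-\Omega(\sqrt{\log T})}$. Further exploration therefore occurs only at floors, and in a mixed regime it waits until the cost is essentially known. A deterministic comparison with \eqref{eq:rec} bounds the remaining offloads, however the adversary interleaves the regimes.

\subsection{Proofs of Theorems~\ref{thm:finite} and \ref{thm:safe}}
Whenever level $i$ is offloaded with some probability, every lower level is offloaded with at least that probability. The pooled evidence for $i$ thus grows at the combined rate of the lower levels with comparable gaps. Summing the reciprocals of these rates gives a harmonic sum for each regime. For the safeguard, the backup runs only after the copy has incurred regret comparable to the backup's own guarantee.

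\subsection{Proof of Theorem~\ref{thm:lb}}
The adversary gives each selected floor one long stage, in decreasing order. A change of measure at the end of each stage shows that the offloads so far must carry $\log T$ units of information. The same comparison with \eqref{eq:rec}, with the inequalities reversed, gives $C(\W)$.

\section{Numerical Results}
We evaluate the coefficients on one example; the values are computed from the formulas and are not simulations. Take $K=16$, with $p_i=3/4$ on the lower eight levels and $p_i=1/4$ on the upper eight. The cost is either known to be $1/2$, or unknown and Bernoulli$(1/2)$. In the latter case, the infimum in $G_i(a,s)$ is attained at $x=(a/4+s/2)/(a+s)$, and \eqref{eq:rec} gives
\[
(a_{16},\dots,a_9)\approx(14.78,\,10.67,\,9.63,\,9.14,\,8.86,\,8.66,\,8.53,\,8.42).
\]
These numbers decrease towards $1/d_i\approx7.64$ because later levels reuse earlier cost observations. The resulting coefficients of $\log T$ are as follows.
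\begin{center}
\begin{tabular}{llcc}
\hline
Arrivals&Cost&Bound of \cite{source} as $\alpha\downarrow1/2$&Optimal value $C(\W)$\\
\hline
Adversarial&unknown&256&19.7\\
Adversarial&known&64&15.3\\
Uniform i.i.d.&unknown&256&1.91\\
Uniform i.i.d.&known&64&1.91\\
\hline
\end{tabular}
\end{center}
In the last row, the best coefficient without monotonicity is $15.3$ \cite{defer}.

\section{Conclusions}
Under monotone accuracy, the regret of HI is governed by the floors of the arrival regimes. One threshold policy attains the optimal logarithmic coefficient for every finite family of regimes, and it is nearly minimax optimal at finite horizons. We leave open the logarithmic factors in the minimax rate, and the optimal coefficient when $F\ne F_0$ and some $p_i$ equals $\gamma$. It is also open whether these guarantees are compatible with the constant time per sample of HI-LCB-lite.

\begin{thebibliography}{99}
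\bibitem{source} S. Chattopadhyay, V. Sutar, J. P. Champati, and S. Moharir, ``Low-regret and low-complexity learning for hierarchical inference,'' arXiv:2508.08985, 2025.
\bibitem{hilf} V. N. Moothedath, J. P. Champati, and J. Gross, ``Getting the best out of both worlds: Algorithms for hierarchical inference at the edge,'' \emph{IEEE Trans. Mach. Learn. Commun. Netw.}, 2024.
\bibitem{hedge} G. Al-Atat, P. Datta, S. Moharir, and J. P. Champati, ``Regret bounds for online learning for hierarchical inference,'' \emph{MobiHoc}, 2024.
\bibitem{defer} V. Saketos, W. R\'eveillard, A. Prouti\`ere, S. Dalleiger, and M. Xiao, ``To defer or not to defer? Online learning with LLMs and congested experts,'' arXiv:2610.15128, 2026.
\bibitem{achab} M. Achab, S. Cl\'emen\c{c}on, and A. Garivier, ``Profitable bandits,'' \emph{ACML}, 2018.
\bibitem{apple} D. P. Helmbold, N. Littlestone, and P. M. Long, ``Apple tasting,'' \emph{Inform. Comput.}, 2000.
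\bibitem{raman} V. Raman, U. Subedi, A. Raman, and A. Tewari, ``Apple tasting: Combinatorial dimensions and minimax rates,'' \emph{COLT}, 2024.
\bibitem{lai} T. L. Lai and H. Robbins, ``Asymptotically efficient adaptive allocation rules,'' \emph{Adv. Appl. Math.}, 1985.
\bibitem{graves} T. L. Graves and T. L. Lai, ``Asymptotically efficient adaptive choice of control laws in controlled Markov chains,'' \emph{SIAM J. Control Optim.}, 1997.
\bibitem{ossb} R. Combes, S. Magureanu, and A. Prouti\`ere, ``Minimal exploration in structured stochastic bandits,'' \emph{NeurIPS}, 2017.
\bibitem{hao} B. Hao, T. Lattimore, and C. Szepesv\'ari, ``Adaptive exploration in linear contextual bandit,'' \emph{AISTATS}, 2020.
\bibitem{rst} A. Rakhlin, K. Sridharan, and A. Tewari, ``Online learning: Stochastic and constrained adversaries,'' arXiv:1104.5070, 2011.
\bibitem{bnr} B. Bilodeau, J. Negrea, and D. M. Roy, ``Relaxing the i.i.d.\ assumption: Adaptively minimax optimal regret via root-entropic regularization,'' arXiv:2007.06552, 2020.
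\bibitem{gz} A. Goldenshluger and A. Zeevi, ``Woodroofe's one-armed bandit problem revisited,'' \emph{Ann. Appl. Probab.}, 2009.
\bibitem{ht} J. Honda and A. Takemura, ``An asymptotically optimal bandit algorithm for bounded support models,'' \emph{COLT}, 2010.
\bibitem{gk} A. Garivier and E. Kaufmann, ``Optimal best arm identification with fixed confidence,'' \emph{COLT}, 2016.
\bibitem{cover} T. M. Cover and E. Ordentlich, ``Universal portfolios with side information,'' \emph{IEEE Trans. Inf. Theory}, 1996.
\bibitem{med} J. Honda and A. Takemura, ``An asymptotically optimal policy for finite support models in the multiarmed bandit problem,'' \emph{Mach. Learn.}, 2011.
\bibitem{book} T. Lattimore and C. Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge Univ. Press, 2020.
\bibitem{rooij} S. de Rooij, T. van Erven, P. D. Gr\"unwald, and W. M. Koolen, ``Follow the leader if you can, hedge if you must,'' \emph{J. Mach. Learn. Res.}, 2014.
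\end{thebibliography}

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Preliminaries}
We use the following published facts.
\begin{itemize}
\item[--] \emph{Hoeffding's lemma} \cite{book}. A centered variable with range of length one has moment generating function at most $e^{\lambda^2/8}$. Hence, given the past and an offload at level $j$,
\begin{equation}\label{eq:mgf}
\E e^{\lambda(Y_t-(\gamma-p_j))}\le e^{\lambda^2/4}\qquad(\lambda\in\mathbb R).
\end{equation}
\item[--] \emph{Ville's inequality} \cite{book}. A non-negative supermartingale started at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.
\item[--] \emph{Duality} \cite{ht}. The quantity $\kappa(\nu,x)$ is the infimum of $\KL(\nu,\nu')$ over laws $\nu'$ on $[0,1]$ with mean at most $x$. It is therefore non-increasing and convex in $x$. Being finite, it is continuous on $(0,1)$.
\item[--] \emph{Bretagnolle--Huber inequality} \cite{book}. For any event $E$, $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\KL(\mathbb P,\mathbb P')}$.
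\end{itemize}
Whether an observation is stored is decided before it is seen. We may thus realize the $K+1$ stores as initial segments of independent i.i.d.\ sequences, whose law does not depend on the adversary.

\begin{lemma}\label{lem:G}
Each $G_i$ is positively homogeneous and non-decreasing in both arguments. For $s\ge a$, it satisfies $a\Delta_i^2\le G_i(a,s)\le ad_i$. For every $\epsilon>0$, there is $Q\ge1$ such that $G_i(a,s)\ge(1-\epsilon)ad_i$ for all $i\in H$ and $s\ge Qa$. Recursion \eqref{eq:rec} has a unique solution, and $1/d_i\le a_i\le1/\Delta_i^2$ on $F_0$.
\end{lemma}
\begin{proof}
Pinsker's inequality gives $d_i\ge2\Delta_i^2$, which settles the known-cost case. For unknown costs, homogeneity and monotonicity are immediate, and $x=\gamma$ gives the upper bound. Pinsker's inequality also gives $d(p_i,x)\ge2(x-p_i)_+^2$ and $\kappa(\nu,x)\ge2(\gamma-x)_+^2$. These two bounds sum to at least $\Delta_i^2$.

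Choose $\zeta>0$ with $d(p_i,\gamma-\zeta)\ge(1-\epsilon)d_i$. For $x\le\gamma-\zeta$ we have $\kappa(\nu,x)\ge2\zeta^2$, so any $Q\ge d_i/(2\zeta^2)$ works for level $i$.

Homogeneity and monotonicity imply that $G_i$ is continuous on $(0,\infty)^2$, and that it strictly increases when both arguments do. Thus $a\mapsto G_i(a,s+a)$ increases continuously and strictly from $0$ to $\infty$. The remaining claims follow.
\end{proof}

\begin{lemma}[Comparison]\label{lem:comp}
Let $r\ge h$, let $u_r,\dots,u_K\ge0$ vanish outside $F_0$, and put $\bar u_i=\sum_{j\ge i}u_j$.
\begin{enumerate}
\item[(a)] If $G_i(u_i,\bar u_i)\le1$ whenever $u_i>0$, then $\sum_{i\ge r}\Delta_iu_i\le\sum_{i\ge r}\Delta_ia_i$.
\item[(b)] If $G_i(u_i,\bar u_i)\ge1$ for all $i\in F_0$ with $i\ge r$, then the reverse inequality holds.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), we show $\bar u_i\le s_i$ by downward induction. Suppose $\bar u_{i+1}\le s_{i+1}$ but $\bar u_i>s_i$. Then $u_i>a_i$, so $i\in F_0$ and $G_i(u_i,\bar u_i)>G_i(a_i,s_i)=1$, a contradiction.

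For (b), suppose $\bar u_{i+1}\ge s_{i+1}$ but $\bar u_i<s_i$. Then $u_i<a_i$, so $i\in F_0$ and $G_i(u_i,\bar u_i)<1$, again a contradiction. Both conclusions now follow from
\[
\sum_{i\ge r}\Delta_iu_i=\Delta_r\bar u_r+\sum_{i>r}(\Delta_i-\Delta_{i-1})\bar u_i,
\]
in which all coefficients are non-negative.
\end{proof}

\begin{lemma}[Levels in $L$]\label{lem:L}
Over an entire run of HI-Pool, the expected number of arrivals at certified levels of $L$ is at most $1$. The same holds for arrivals at levels of $L$ that are on trial. Hence $L$ contributes at most $2$ to \eqref{eq:regret}.
\end{lemma}
\begin{proof}
Assume $L\ne\emptyset$. We first show that
\begin{equation}\label{eq:false}
\Pr(Z_{h-1}\ge z\text{ in some slot})\le2e^{-z}.
\end{equation}
For $B\subseteq L$, $e^{X_{B,k}}$ is a supermartingale by \eqref{eq:mgf}. There are at most $K^2$ intervals, and $\sum_kK^2e^{-\psi_k}=1$. By Ville's inequality, the pooled evidence contributes at most $e^{-z}$ to \eqref{eq:false}.

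Next, let $y_1,\dots,y_n\in[0,1]$ be i.i.d.\ with mean at most $x$ and empirical law $\hat\mu$. Expand
\[
\prod_{s=1}^n(1-b+by_s/x)=\sum_{k=0}^ne_k\,b^k(1-b)^{n-k},\qquad e_k\ge0,\quad \E e_k\le\tbinom nk.
\]
Since $\binom nkb^k(1-b)^{n-k}\le1$, we obtain $\E e^{n\kappa(\hat\mu,x)}\le n+1$. Direct maximization in \eqref{eq:div} gives $d(p,\gamma)=\kappa(\mathrm{Bernoulli}(1-p),1-\gamma)$. Taking $x=\gamma$ in $\widehat G_j$ and using independence of the stores, we get
\[
\E e^{\widehat G_j(n,m)}\le(n+1)(m+1)\qquad(j\in L).
\]
By Markov's inequality, the level evidence contributes at most $\sum_{j\in L}\sum_{n,m\ge1}e^{-z}/(K(n+1)^2(m+1)^2)\le e^{-z}$. This proves \eqref{eq:false}.

A certified arrival from $L$ in slot $t$ requires $Z_{h-1}\ge\beta(t)$. An arrival from $L$ in the $n$th trial slot requires $Z_{h-1}\ge\beta(n)$. Both claims follow, since $\sum_{n\ge1}2e^{-\beta(n)}=\frac12\sum_{n\ge1}1/(n\log^2(en))\le1$.
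\end{proof}

Let $\delta_k=3\lambda_k/8$. The sets $H_k=\{i\in H:\delta_k<\Delta_i\le2\delta_k\}$, $k\ge0$, partition $H$ into intervals. For $i\in H_k$, put
\[
V_i(w)=\sum_{j\in H_k,\ j\le i}w_j\Delta_j^2.
\]

\begin{lemma}[Levels in $H$]\label{lem:H}
Under HI-Pool and any adversary:
\begin{enumerate}
\item[(a)] $\E\sum_{t\le T}q_t(i)V_i(w^t)\le\Lambda$ for every $i\in H$.
\item[(b)] There is $c_0$, depending only on the instance, such that $\Pr(O_H(T)>c_0\log T)\le T^{-2}$ for all $T\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $i\in H_k$, and write $\lambda=\lambda_k$ and $z=\beta(T)+\psi_k$. An offload at $j\in H_k$ produces the increment $I=\lambda Y_t-\lambda^2/4\le1$. Since $4/3\le\lambda/\Delta_j<8/3$, its conditional mean is at least $\frac89\Delta_j^2$ and at least $\lambda^2/8$. By \eqref{eq:mgf}, conditionally,
\begin{equation}\label{eq:neg}
\E e^{-I/2}\le1,\qquad \E e^{-I/4}\le e^{-\lambda^2/64}.
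\end{equation}

(a) If $\Delta_i\le T^{-1/2}$, then $V_i\le1/T$ and the claim is immediate. Otherwise $2^{k+2}<6\sqrt T$, so $k+2\le3\log(eT)$ and $\frac98(z+3)\le\Lambda$. Let $X=X_{B,k}$ with $B=H_k\cap[1,i]$, and define
\[
g(x)=\begin{cases}x&x\le z+1,\\ z+3-2e^{-(x-z-1)/2}&x>z+1.\end{cases}
\]
As a function of $y=-e^{-x/2}$, $g$ is $-2\log(-y)$ continued by its tangent, so it is convex and increasing. By \eqref{eq:neg}, $-e^{-X/2}$ is a submartingale, and hence so is $g(X)$.

If $X<z$ at the start of slot $t$, then $g(X)$ and $X$ have the same increment. Its conditional mean is at least
\[
\tfrac89\sum_{j\in B}w^t_j\,q_t(j)\Delta_j^2\ge\tfrac89\,q_t(i)V_i(w^t),
\]
because $q_t$ is non-increasing. If $X\ge z$, then level $i$ is certified and $q_t(i)=0$, so the last lower bound still holds. Summing over $t$ and using $g(0)=0$ and $g\le z+3$ proves (a).

(b) The statistic $X_{\{i\},k}$ changes only while it is below $z$, so it never exceeds $z+1$. By \eqref{eq:neg}, $\exp(-X_{\{i\},k}/4+\lambda^2O_i/64)$ is a supermartingale. Thus $\E e^{\lambda^2O_i(T)/64}\le e^{(z+1)/4}$. Since $z=O(\log T)$, Markov's inequality and a union bound over $i$ give (b).
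\end{proof}

\begin{lemma}[Accuracy of the Level Evidence]\label{lem:acc}
For each $\epsilon>0$, there is an almost surely finite $n_0$, determined by the i.i.d.\ sequences behind the stores, such that $\widehat G_j(n,m)\ge(1-\epsilon)G_j(n,m)$ for all $j\in H$ and $m\ge n\ge n_0$.
\end{lemma}
\begin{proof}
For a known cost, this is the strong law of large numbers. Otherwise, fix $j$ and put $\bar d(x)=\min\{d(p_j,x),d_j\}$ and $\bar\kappa(x)=\min\{\kappa(\nu,x),d_j\}$. These functions are bounded, monotone, and continuous, with $\bar d(0+)=\bar\kappa(1-)=0$. For $s\ge a$, we have $\inf_x\{a\bar d(x)+s\bar\kappa(x)\}=G_j(a,s)$, because any term affected by the truncation is at least $ad_j$.

Almost surely, at every rational $x$,
\[
\liminf_n d(\hat p_{j,n},x)\ge\bar d(x),\qquad \liminf_m\kappa(\hat\nu_m,x)\ge\bar\kappa(x).
\]
For the second statement, apply the strong law at each rational $b<1$ in \eqref{eq:div}; these values suffice by concavity. The empirical functions are non-negative and monotone in $x$. Given $\zeta>0$, take a finite rational grid on whose cells $\bar d$ and $\bar\kappa$ vary by at most $\zeta/2$. It follows that, for all large $n,m$ and all $x$,
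\[
d(\hat p_{j,n},x)\ge\bar d(x)-\zeta,\qquad\kappa(\hat\nu_m,x)\ge\bar\kappa(x)-\zeta.
\]
Take $Q$ from Lemma~\ref{lem:G} for $\epsilon/2$, and let $m'=\min\{m,Qn\}$. Lowering the weight of the cost term from $m$ to $m'$ gives
\[
\widehat G_j(n,m)\ge G_j(n,m')-\zeta(1+Q)n\ge(1-\epsilon/2)G_j(n,m)-\zeta(1+Q)n.
\]
Choose $\zeta=\epsilon\Delta_j^2/(2+2Q)$ and use $G_j(n,m)\ge n\Delta_j^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:asym}}
By Lemma~\ref{lem:L}, we may assume $H\neq\emptyset$ and need only bound the offloads in $H$. Fix $0<\epsilon<1/4$ and write $\ell=\log T$. Let $\omega$ be the smallest positive mass in any regime. Throughout, $T$ is large, and ``with high probability'' means with probability $1-o(1)$, uniformly over adversaries.

\emph{Step 1: Evidence grows with offloads.}
With high probability, $n_0\le\min\{\epsilon\ell,\beta(\epsilon\ell)^2\}$ in Lemma~\ref{lem:acc}. Assume this, and let $j\in H$. If $t\ge\epsilon\ell$ and the store of level $j$ is full, then $n_j=m=\bar n_t$ and
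\[
U_j\ge(1-\epsilon)\Delta_j^2\bar n_t-6\log(\bar n_t+1)-\log K\ge\beta(t).
\]
Level $j$ is then certified. Hence every error observed at level $j$ from slot $\epsilon\ell$ onwards is stored, and $n_j\ge O_j-\epsilon\ell$. Up to slot $T$, the quantity subtracted in $U_j$ is $O(\log\ell)$. Lemmas~\ref{lem:G} and \ref{lem:acc} therefore give
\begin{equation}\label{eq:grow}
O_j\ge2\epsilon\ell\quad\Longrightarrow\quad Z_j\ge(1-2\epsilon)G_j(n_j,m)\ge\Delta_h^2\epsilon\ell/2.
\end{equation}

\emph{Step 2: Trials are few.}
Put $c_1=c_0+1$. By Lemmas~\ref{lem:L} and \ref{lem:H}(b), with high probability $O_H(T)\le c_0\ell$ and at most $\ell$ trial slots have their level in $L$. Then $S_K\le c_1\ell$ throughout.

A trial slot that starts with $S_K\le c_1\ell$ increments $S_K$ with conditional probability at least $e^{-\sqrt{c_1\ell}}$. The expected number of such slots is thus at most $(c_1\ell+1)e^{\sqrt{c_1\ell}}$. By Markov's inequality, with high probability $N\le\ell^2e^{\sqrt{c_1\ell}}$ throughout, and so $\beta(N+1)=O(\sqrt\ell)$.

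Call a level $j\in H$ \emph{mature} in slot $t$ if it is on trial and
\[
P_j\ge2\epsilon\ell,\qquad S_K\le c_1\ell,\qquad\bar n_t\ge\ell^{3/2}.
\]
This is determined at the start of the slot. Call an offload \emph{late} if its level is mature.

On the events above, consider an offload at $j\in H$ with $O_j\ge2\epsilon\ell$. By \eqref{eq:grow}, level $j$ is not forced, so it is on trial. Also $\beta(t)>Z_j\ge\Delta_h^2\epsilon\ell/2$, so $\bar n_t\ge\ell^{3/2}$. Consequently, all but at most $4\epsilon\ell+2$ offloads at each level of $H$ are late.

\emph{Step 3: Late offloads occur only at floors.}
Let $j$ be mature and $j'<j$. Then $j'$ is not certified, so $q_t(j')\ge e^{-\sqrt{S_{j'}}}$. Moreover, $\sqrt{S_j}-\sqrt{S_{j'}}\ge P_j/(2\sqrt{S_K})$. Hence, on every sample path,
\begin{equation}\label{eq:ratio}
q_t(j)\le\rho\,q_t(j'),\qquad\rho=\exp\big(-\epsilon\sqrt{\ell/c_1}\big).
\end{equation}

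First take $j'$ to be the floor of $w^t$. The conditional probability of a late offload above the floor is at most $\rho/\omega$ times that of an offload at the floor. The expected number of late offloads above the current floor is therefore at most $(\rho/\omega)\E O_H(T)=O(\rho\ell)=o(1)$.

Next consider slots with a mixed regime and $m<\ell^{3/2}\le\bar n_t$. Take $j'\in L$ in the support of $w^t$. The conditional probability of a late offload is at most $\rho/\omega$ times that of an offload at $j'$, and each such offload increments $m$. The expected number of late offloads in these slots is at most $(\rho/\omega)(\ell^{3/2}+1)=o(1)$.

Thus, with high probability, every late offload is at a level of $F$, and every late offload made while $m<\ell^{3/2}$ is at a level of $F_0$.

\emph{Step 4: Counting the late offloads.}
Work on the intersection of the preceding events. Let $u_j$ be the number of late offloads at level $j$, let $\bar u_j=\sum_{i\ge j}u_i$, and put $\ell'=(1+\epsilon)\ell/(1-2\epsilon)$. Late offloads occur after slot $2\epsilon\ell$, so their errors are stored.

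Consider a slot with a late offload at level $i$, and a level $j\le i$ with a late offload in that slot or earlier. At the start of the slot, $O_j\ge2\epsilon\ell$, $m\ge n_j\ge\epsilon\ell$, and $Z_j\le Z_i<\beta(T)$. By \eqref{eq:grow} and homogeneity,
\begin{equation}\label{eq:budget}
G_j(n_j+1,m+1)\le\Big(1+\frac1{\epsilon\ell}\Big)\frac{\beta(T)}{1-2\epsilon}\le\ell'.
\end{equation}

Let $r-1$ be the highest level with a late offload made while $m\ge\ell^{3/2}$, and let $t^*$ be the slot of one such offload. If there is none, set $r=h$.
\begin{itemize}
\item[--] Let $j<r$ and $u_j>0$, so that $j\in F$. Apply \eqref{eq:budget} at the later of $t^*$ and the last late offload at $j$. This gives $G_j(u_j,\ell^{3/2})\le\ell'$. Since $u_j\le c_0\ell$, Lemma~\ref{lem:G} yields $(1-\epsilon)u_jd_j\le\ell'$.
\item[--] Let $j\ge r$ and $u_j>0$. Every late offload at a level $\ge j$ was made while $m<\ell^{3/2}\le\bar n_t$, so its cost was stored. In particular, $j\in F_0$. Applying \eqref{eq:budget} at the last of these offloads gives $G_j(u_j,\bar u_j)\le\ell'$.
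\end{itemize}
By Lemma~\ref{lem:comp}(a), applied to $u/\ell'$,
\[
\sum_{j\in H}\Delta_jO_j(T)\le\ell'\sum_{j\ge r}\Delta_ja_j+\frac{\ell'}{1-\epsilon}\sum_{j\in F,\ j<r}\frac{\Delta_j}{d_j}+K(4\epsilon\ell+2)
\le\frac{\ell'\,C(\W)}{1-\epsilon}+K(4\epsilon\ell+2).
\]
The exceptional event has probability $o(1)$. By Lemma~\ref{lem:H}(b), it contributes at most $o(1)\,c_0\ell+T^{-1}$ to the expectation. Divide by $\ell$, let $T\to\infty$, and then let $\epsilon\to0$. This proves the first inequality of the theorem.

The other statements follow from \eqref{eq:C}, from $1/d_i\le a_i\le1/\Delta_i^2$ on $F_0$, and from $d_i\ge2\Delta_i^2$. For a known cost, $a_i=1/d_i$ on $F_0$. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}
By Lemma~\ref{lem:L}, the levels in $L$ contribute at most $2$. Since $V_i(w)\ge w_i\Delta_i^2$, Lemma~\ref{lem:H}(a) gives $\Delta_i^2\,\E O_i(T)\le\Lambda$. This proves (a).

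Let $T_w$ be the expected number of slots with regime $w$, and let $\tau_{w,i}=\E\sum_t\one\{w^t=w\}q_t(i)$. Then $\E O_i(T)=\sum_ww_i\tau_{w,i}$, and Lemma~\ref{lem:H}(a) gives $\tau_{w,i}\le\min\{T_w,\Lambda/V_i(w)\}$.

Put $v_k=\max_w\sum_{j\in H_k}w_j\Delta_j^2$. On $H_k$, the numbers $V_i(w)$ are the partial sums of $w_i\Delta_i^2$. Therefore
\[
\sum_{i\in H_k}\Delta_iw_i\tau_{w,i}\le\frac1{\delta_k}\int_0^{v_k}\min\{T_w,\Lambda/v\}\,dv\le\frac{2\Lambda}{\delta_k}\log\Big(1+\frac{T_wv_k}{\Lambda}\Big),
\]
where we used $\min\{a,b\}\le2ab/(a+b)$. Since $\sum_wT_w=T$, Jensen's inequality gives
\begin{equation}\label{eq:master}
R\le2+\sum_{k:\,H_k\ne\emptyset}\frac{2M\Lambda}{\delta_k}\log\Big(1+\frac{Tv_k}{M\Lambda}\Big).
\end{equation}
A non-empty $H_k$ has $\delta_k\ge\Delta_h/2$, so the factors $1/\delta_k$ sum to at most $4/\Delta_h$. Together with $v_k\le1\le M\Lambda$, this proves (b).

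For (c), we have $v_k\le A(2\delta_k)^{2+\theta}$. Put $\delta_*=(M\Lambda/(AT))^{1/(2+\theta)}$ and $x_k=2\delta_k/\delta_*$. The sum in \eqref{eq:master} is at most
\[
\frac{4M\Lambda}{\delta_*}\sum_k\frac{\log(1+x_k^{2+\theta})}{x_k}.
\]
The $x_k$ form a geometric sequence with ratio $1/2$. The summand is at most $x_k$ when $x_k\le1$, and at most $(2+\theta)\log(2x_k)/x_k$ otherwise. The series is thus bounded by a constant that depends only on $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:safe}}
Whether a slot goes to the copy is decided before the sample arrives. The copy therefore faces an admissible adversary for at most $T$ slots. Regret is a sum of non-negative terms, so the copy's regret is at most $R_{\text{HI-Pool}}(T,\W)$.

\emph{Regret of the backup.}
Let $n^*$ be the number of backup slots and $\tau$ the last one, with $b_\tau=0$ if there are none. For non-increasing rates, the cumulative mix loss $-\sum_{n\le n^*}\xi_n^{-1}\log\langle\chi_n,e^{-\xi_n\hat y_n}\rangle$ exceeds the loss of any threshold by at most $\log(K+1)/\xi_{n^*}$ \cite{rooij}. Since $|\xi_n\hat y_n|\le1$ and $e^{-x}\le1-x+x^2$ for $x\ge-1$,
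\[
\sum_{n\le n^*}\big(\langle\chi_n,\hat y_n\rangle-\hat y_n(h)\big)\le\frac{\log(K+1)}{\xi_{n^*}}+\sum_{n\le n^*}\xi_n\langle\chi_n,\hat y_n^2\rangle.
\]
The estimate $\hat y_n(k)$ is conditionally unbiased for the cost of threshold $k$ minus the cost of accepting. The conditional mean of $\langle\chi_n,\hat y_n^2\rangle$ is at most $1$. The probability $q$ differs from $\sum_{k>i}\chi_n(k)$ by at most $\xi_n$.

A backup at slot $\tau$ requires $\tau>2b_\tau$, and hence $\tau\ge\log(K+1)$. Together with $n^*\le\tau$, this gives $\log(K+1)/\xi_{n^*}\le b_\tau$ and $\sum_{n\le n^*}\xi_n\le2b_\tau$. The backup's regret is therefore at most $5\,\E b_\tau$.

\emph{The square-root bound.}
The copy's sum $Y_H$ never exceeds $2b_T+1$, and its final expectation is the copy's regret on $H$. Adding $2$ for $L$ and $5b_T$ for the backup gives $7b_T+3$.

\emph{The remaining bounds.}
Let $D_t$ be the copy's value of $\sum_{i\in H}\Delta_iO_i$ at the start of slot $t$. Let $E_t$ be the event that, at that time, $Y_{[k,K]}-\sum_{j\ge k}(\gamma-p_j)O_j>b_t$ for some $k$. By \eqref{eq:mgf} and Chernoff's bound,
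\[
\Pr(E_t)\le Ke^{-b_t^2/t}=1/(4Kt^2).
\]
Outside $E_t$, a backup at slot $t$ implies $D_t>b_t$. Hence $\E b_\tau\le\E D_T+\sum_tb_t/(4Kt^2)$. The series is bounded by a universal constant, which gives the bound $6R_{\text{HI-Pool}}+c$.

For a fixed instance, Lemma~\ref{lem:H}(b) gives $\Pr(D_t>b_t)\le t^{-2}$ for all large $t$. Thus $\E b_\tau\le\sum_tb_t\big(\Pr(E_t)+\Pr(D_t>b_t)\big)=O(1)$, which proves the last claim. \qed

\subsection{Proof of Theorem~\ref{thm:lb}(a)}
Let $r$ attain the maximum in \eqref{eq:C}. If $F=F_0$, choose $r=h$, which is a maximizer because $a_i\ge1/d_i$ on $F_0$. Put
\[
J=(F_0\cap[r,K])\cup(F\cap[h,r-1]).
\]
The schedule has one stage of $\lfloor T/K\rfloor$ slots for each $i\in J$, in decreasing order of $i$. Stage $i$ uses a regime $w^{(i)}$ with floor $i$, chosen pure if $i\ge r$. The slots after the last stage are arbitrary.

For $i\in J$ with $i\ge r$, let $u_i\log T$ be the expected number of all offloads in stage $i$. For $i\in J$ with $i<r$, count only the offloads at level $i$ in that stage. Set $u_i=0$ outside $J$. Every counted offload has gap at least $\Delta_i$, so the regret is at least $\log T\sum_i\Delta_iu_i$. We may assume that the limit inferior in the theorem is finite. Pass to a subsequence that attains it and along which every $u_i$ converges, and denote the limits by $u_i$ as well.

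\emph{The alternative instance.}
Fix $i\in J$. Choose $x$, $\nu'$, and $p'\in(\max\{p_i,x\},1)$ as follows.
\begin{itemize}
\item[--] If $i\ge r$ and the cost is unknown, take any $x\in(0,1)$ and any $\nu'$ with mean at most $x$ and $\KL(\nu,\nu')<\infty$. Its mean is positive because $\nu\ll\nu'$.
\item[--] Otherwise, take $x=\gamma$ and $\nu'=\nu$. If $i<r$ and $L\ne\emptyset$, also require $p'<p_{h-1}$. This is possible because $r>h$ implies $F\ne F_0$, so there is no tie.
\end{itemize}
The alternative has cost law $\nu'$, and it replaces $p_j$ by $\max\{p_j,p'\}$ for every $j\le i$. It is monotone, and each acceptance at level $i$ causes regret at least $p'-x>0$ under it.

Up to the end of stage $i$, the only altered level that can arrive is $i$, and it arrives only in stage $i$. Let $\mathbb P$ and $\mathbb P'$ be the two laws of the history up to that time. The chain rule for relative entropy gives
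\[
\limsup\frac{\KL(\mathbb P,\mathbb P')}{\log T}\le u_i\,\kl(p_i,p')+\bar u_i\,\KL(\nu,\nu').
\]

\emph{The information requirement.}
Put $\sigma=w^{(i)}_i/(3K)$, and let $E$ be the event that level $i$ is offloaded at least $\sigma T$ times in stage $i$. Consistency at the true instance gives $\mathbb P(E)\le T^{-1+o(1)}$.

Except with exponentially small probability, level $i$ arrives at least $2\sigma T$ times in the stage. In that case, $E^c$ entails at least $\sigma T$ acceptances. Consistency at the alternative thus gives $\mathbb P'(E^c)\le T^{-1+o(1)}$. By the Bretagnolle--Huber inequality,
\[
u_i\,\kl(p_i,p')+\bar u_i\,\KL(\nu,\nu')\ge1.
\]
Let $p'\downarrow\max\{p_i,x\}$, so that $\kl(p_i,p')\to d(p_i,x)$. For $i<r$, this gives $u_i\ge1/d_i$. For $i\ge r$, taking the infimum over the permitted $\nu'$ and $x$ gives $G_i(u_i,\bar u_i)\ge1$. Lemma~\ref{lem:comp}(b) now yields $\sum_i\Delta_iu_i\ge C(\W)$. \qed

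\subsection{Proof of Theorem~\ref{thm:lb}(b)}
Put $\delta=\max\{\Delta,T^{-1/2}\}\le1/4$, $k=\min\{M,\lfloor\delta\sqrt T\rfloor\}\ge1$, and $n=\lfloor T/k\rfloor$. Then
\[
k/\delta\ge\tfrac12\min\{M/\Delta,\sqrt T\},\qquad n\ge k/(2\delta^2).
\]
Present the levels $k,k-1,\dots,1$ for $n$ slots each. In the base instance, every $p_j$ equals $1/2-\delta$. If the regret there exceeds $k/(16\delta)$, we are done. Otherwise, some stage $i$ has at most $1/(16\delta^2)$ offloads in expectation.

Let the alternative have $p_j=1/2+\delta$ for $j\le i$, with the other levels unchanged. Since $\kl(1/2-\delta,1/2+\delta)\le16\delta^2$, the two laws of the history up to the end of stage $i$ have relative entropy at most $1$. Apply the Bretagnolle--Huber inequality to the event that this stage has at least $n/2$ offloads. The regrets under the two instances sum to at least $n\delta/(4e)\ge k/(8e\delta)$. One of them is therefore at least
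\[
\frac{k}{16e\delta}\ge\frac1{90}\min\{M/\Delta,\sqrt T\}.
\]
This completes the proof of Theorem~\ref{thm:lb}. \qed

\end{document}
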